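# How Many Covariates Can the Classification Likelihood Use? A Sharp Threshold for Two Gaussian Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin (2026) proposes to estimate finite mixtures by maximizing the classification likelihood, and recommends using as many covariates as possible. This paper determines how many can be used when two Gaussian groups of comparable size are fitted with separate, unrestricted covariance matrices. Let the dimension $p$ diverge more slowly than the sample size $N$, and let $\Delta\to\infty$ be the population gain in log likelihood per observation from separating the groups. The global maximizer over partitions with nonsingular covariances classifies consistently if $N\Delta$ exceeds $p^2\log(N/p)$ by a fixed factor. If $N\Delta$ falls short by a fixed factor, one fitted cluster has exactly $p+1$ observations with probability tending to one. When the true covariances are close and the squared Mahalanobis distance between the means is of order $p\gg\log N$, the estimator passes from the oracle to this collapse at $p=\sqrt{N/2}$. No restriction or penalty on cluster sizes gives consistent classification when $p/(\Delta\sqrt N)\to\infty$. For $p\le N^{3/4}$, a simple restriction does so when this ratio tends to zero.

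## 1 Introduction

Finite mixtures are often estimated by treating the group memberships as parameters. With overlapping components of fixed dimension this is inconsistent (Bryant and Williamson, 1978). Langevin (2026) argues that many covariates remove the difficulty. As their number $p$ grows, the groups become distinguishable, and maximizing the classification-mixture likelihood (C-ML) should reproduce the oracle estimator that knows the memberships. That paper lets $p$ grow more slowly than $N$ and advises including as many covariates as possible.

Its formal results are local: they evaluate a classifier at the true parameters, or start the classification EM (C-EM) algorithm close to them. In practice the true parameters are unknown, and solutions are ranked by their objective values. I ask how far the results extend to the global maximizer. The setting is two Gaussian groups of comparable size, with $p\to\infty$ and $p/N\to0$. Their means and covariances are arbitrary, provided that the Bayes error tends to zero.

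The first contribution is a sharp threshold. The true partition earns about $N\Delta$ over a single pooled Gaussian, where $\Delta$ is an explicit difference of log determinants. A cluster of $p+1$ nearly coplanar observations earns about $p^2\log(N/p)$. I show that comparing these two numbers decides between consistent classification and collapse. I also find the threshold when each cluster must contain at least $p+k$ observations, for $k=o(p)$.

The threshold can be low, because a difference in means enters $\Delta$ only through its logarithm. If the covariances are close and each covariate shifts by a fixed amount between the groups, the Bayes error falls exponentially in $p$. The estimator nevertheless collapses at $p=\sqrt{N/2}$.

The second contribution is a lower bound for every repair based on cluster sizes. When $p/(\Delta\sqrt N)\to\infty$, every nearly correct partition is beaten by another partition *with the same sizes*. For $p\le N^{3/4}$, I show that the order $\Delta\sqrt N$ is attainable. In the example above, the best such repair therefore extends the usable number of covariates by only a logarithmic factor.

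Section 2 reviews related work, Section 3 states the results, and Section 4 concludes.

## 2 Related Literature

**Classification likelihood and spurious clusters.** The Gaussian criterion studied here goes back to Scott and Symons (1971), and the C-EM algorithm to Celeux and Govaert (1992). It has been known since Day (1969) that a few nearly coplanar points can produce a spurious solution. Remedies include constraints on cluster sizes (Gallegos and Ritter, 2010) and on eigenvalues (García-Escudero et al., 2015). The phenomenon is thus old. To my knowledge, the dimension at which it takes over the global maximum, and the limit of size constraints, have not been determined.

**Clustering in growing dimension.** The closest positive result is due to Davis, Díaz and Wang (2021). For two balanced, symmetric Gaussian components, they maximize the likelihood over labels with one *common* unknown covariance. All labels are recovered when $N/(p\log N)\to\infty$ and the signal-to-noise ratio exceeds $(2+\varepsilon)\log N$. My results show that this fails once each cluster has its own covariance, even if the true covariances are equal. Chen and Zhang (2021) prove optimality of hard EM with unequal covariances, in bounded dimension and from a good start. Lederman et al. (2026) show that Lloyd's algorithm stalls in high dimension under high noise. Their failure concerns an algorithm, whereas the one here concerns the objective.

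**Techniques.** Lemma S.1 is a growing-dimension relative of the smallest random triangle problem (Grimmett and Janson, 2003). It uses the second-moment method as in number partitioning (Karmarkar et al., 1986). The greedy choice of signs in Theorem 3 comes from the spin-glass analysis of Aizenman, Lebowitz and Ruelle (1987). I use standard Wishart facts from Anderson (2003), and Gaussian concentration and singular value bounds from Ledoux (2001) and Davidson and Szarek (2001).

## 3 Global Maximization of the Classification Likelihood

All proofs are in Appendix A.

### 3.1 General Setup and Notation

The index set $[N]$ consists of two groups $I_1,I_2$, with sizes $N_g=\pi_gN$. The memberships are held fixed. For $i\in I_g$, the observation $x_i\in\mathbb R^p$ has density $f_g=\mathcal N(\mu_g,\Sigma_g)$, with $\Sigma_g$ positive definite. All parameters may depend on $N$. With $\delta=\mu_2-\mu_1$, define

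$$\Delta=\tfrac12\Big\{\log\det\big(\pi_1\Sigma_1+\pi_2\Sigma_2+\pi_1\pi_2\delta\delta^\top\big)-\sum_g\pi_g\log\det\Sigma_g\Big\},\qquad D=-\log\int\sqrt{f_1f_2}.$$

**Assumption 1.**

(i) The $x_i$ are independent with the densities above, and $\pi_1,\pi_2\ge\kappa$ for a constant $\kappa>0$.

(ii) $p\to\infty$ and $p/N\to0$.

(iii) $\Delta\to\infty$.

Under (i), part (iii) is equivalent to $D\to\infty$ (Appendix A.1), and hence to a vanishing Bayes error. It says exactly that a consistent classifier exists at the true parameters, which is the premise of Langevin (2026). No bound is placed on any eigenvalue.

For $A\subset[N]$, write $n=|A|$ and $T_A=\sum_{i\in A}(x_i-\bar x_A)(x_i-\bar x_A)^\top$. The maximized Gaussian log likelihood of $A$ is

$$\ell(A)=-\tfrac n2\log\det(2\pi e\,T_A/n).$$

It is almost surely finite if $n\ge p+1$, and infinite for smaller nonempty sets.

**Definition 1.** For an integer $k\ge1$, the estimator $\hat A_k$ maximizes the profiled C-ML function

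$$l^{CM}(A)=\ell(A)+\ell(A^c)\qquad\text{subject to } |A|,|A^c|\ge p+k.$$

The misclassification rate of a partition $(A,A^c)$ is $\hat E(A)=N^{-1}\min_g|A\,\triangle\, I_g|$.

The choice $k=1$ excludes only singular fits. When $\hat E=0$, the fitted weights, means and covariances equal the oracle estimates up to labels. Throughout, "w.p.a.1" means with probability approaching one.

### 3.2 A Sharp Threshold

Define

$$R_k=p^2\Big(\frac{\log(N/p)}k+\frac14\Big).$$

**Theorem 1.** *Let Assumption 1 hold and let $1\le k=o(p)$.*

*(i) If $\liminf N\Delta/R_k>1$, then $\hat E(\hat A_k)\to0$ in probability.*

*(ii) If $\limsup N\Delta/R_k<1$, then the smaller fitted cluster has $(1+o_P(1))p$ observations. If $k$ is bounded, it has exactly $p+k$ observations w.p.a.1. In either case one estimated mixing weight tends to zero, and $\hat E(\hat A_k)=\min(\pi_1,\pi_2)+o_P(1)$.*

The first term of $R_k$ is the reward for searching all subsets for the flattest one. The second comes from the downward bias of the sample log determinant. This bias is worth about $p^2/2$ to a cluster of size close to $p$, but only $p^2/4$ to a large cluster.

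**Theorem 2.** *Let the conditions of Theorem 1(i) hold. If also $p=O(\sqrt N)$ and $D/\log N\to\infty$, then $\hat E(\hat A_k)=0$ w.p.a.1.*

**Example 1 (Many informative covariates).** Let Assumption 1(i)–(ii) hold, with $p/\log N\to\infty$. Suppose that $\delta^\top\Sigma_1^{-1}\delta\asymp p$, and that the eigenvalues $e^{u_l}$ of $\Sigma_1^{-1}\Sigma_2$ satisfy $\sum_lu_l^2=O(1)$. Then

$$D\asymp p,\qquad \Delta=\tfrac12\log p+O(1).$$

At the true parameters, the joint density classifier errs with probability at most $e^{-D}$. The Mahalanobis classifier shifts the log likelihood ratio by $O(\sqrt p)$, so its error is also exponentially small. Both classify the entire sample correctly w.p.a.1.

The example includes equal covariances. It also includes $\Sigma_2=(1+p^{-1/2})\Sigma_1$, which satisfies Assumption 2(v) of Langevin (2026) when $\Sigma_1^{-1}$ has a dense Cholesky factor.

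**Corollary 1.** *In Example 1, the following hold w.p.a.1. If $\limsup p/\sqrt{N/2}<1$, then $\hat A_1$ gives the true partition. If $\liminf p/\sqrt{N/2}>1$, then one of its clusters has exactly $p+1$ observations.*

One might hope to exclude the collapsed solution by requiring the partition to agree with the classifier at the fitted parameters. For the joint density classifier this does not help.

**Corollary 2.** *Under the conditions of Theorem 1(ii) with $k=1$, the partition $\hat A_1$ is w.p.a.1 a fixed point of the C-EM algorithm with the joint density classifier.*

**Remark 1.** Suppose that a fixed fraction of the eigenvalues of $\Sigma_1^{-1}\Sigma_2$ stay away from one. Then $\Delta\gtrsim p$, and Theorem 1(i) applies for every $p=o(N)$. For such designs, the growth rate envisaged by Langevin (2026) does give consistent classification by the global maximizer.

**Remark 2.** With more than two groups, the true partition can be a maximizer only if its restriction to each pair of groups maximizes the two-cluster criterion. A single pair satisfying Theorem 1(ii) therefore rules out equality with the oracle.

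### 3.3 The Limits of Size Restrictions

**Definition 2.** A *size-adjusted* estimator maximizes $l^{CM}(A)+\omega(|A|)$ subject to $|A|,|A^c|\ge p+1$. The function $\omega$ takes values in $[-\infty,\infty)$, is finite at some admissible size, and may depend on the data and on the true parameters.

This class covers minimum cluster sizes, mixing-weight terms, corrections for the bias of the log determinant, and imposing the true group sizes.

**Theorem 3.** *Let Assumption 1 hold.*

*(i) If $p/(\Delta\sqrt N)\to\infty$, there is a constant $c_\kappa>0$ such that, w.p.a.1, every size-adjusted estimator has misclassification rate at least $c_\kappa$.*

*(ii) If $p/(\Delta\sqrt N)\to0$ and $p\le N^{3/4}$, the maximizer of $l^{CM}$ subject to $|A|,|A^c|\ge\kappa N$ has misclassification rate tending to zero in probability.*

Part (i) does not rely on flat clusters. By choosing the memberships, one can make two large sample covariances differ slightly in many directions, which earns an amount of order $p\sqrt N$.

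**Remark 3.** In Example 1, the limit for size-adjusted estimators is of order $\sqrt N\log N$. This limit belongs to the criterion. In the balanced, symmetric, equal-covariance case, the estimator of Davis, Díaz and Wang (2021) recovers every label from the same data for $p=o(N/\log N)$.

## 4 Conclusion

A classifier that is perfect at the true parameters does not make the C-ML maximizer consistent. Under Assumption 1, the deciding comparison is between $N\Delta$ and $p^2\log(N/p)$. Adjusting for cluster sizes cannot carry consistent classification beyond the order $p=\Delta\sqrt N$.

These results concern global maximizers. They do not exclude a good local solution near the truth, but they show that a more thorough search can replace it by a bad one. They also do not cover constrained or pooled covariance matrices, which are the natural way around the lower bound.

## A Appendix - Proofs

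The theorems rest on Lemmas S.1–S.4, which are stated and proved at the end. Constants $c,C>0$ may change from line to line, and may depend on $\kappa$ and on other fixed parameters.

### A.1 Preliminaries

The criterion changes by a constant under affine maps. So take $\Sigma_1=I$ and $\Sigma_2=\operatorname{diag}(e^{u_1},\dots,e^{u_p})$, and put $U=\sum_lu_l$. For $i\in I_g$, let $y_i=\Sigma_g^{-1/2}(x_i-\mu_g)$. W.p.a.1,

$$\max_i\big||y_i|^2-p\big|\le C(\sqrt{p\log N}+\log N),\qquad \Big\|\sum_{i\le N}y_iy_i^\top\Big\|_{\rm op}\le4N.\tag{1}$$

For a set $A$, write $n_g=|A\cap I_g|$ and $\alpha=n_2/n$. Call $A$ *$\eta$-mixed* if $n_1,n_2\ge\eta N$. Its *score* is

$$S(A)=\ell(A)-\sum_g\sum_{i\in A\cap I_g}\log f_g(x_i)=-\frac n2\log\det\frac{T_A}n+\frac{n_2U}2+\frac12\sum_{i\in A}(|y_i|^2-p).\tag{2}$$

Maximizing $l^{CM}$ is the same as maximizing the total score $S(A)+S(A^c)$.

*The cost of mixing.* Let $J_\alpha(u)=\log(1-\alpha+\alpha e^u)-\alpha u$ and $\bar\Sigma_\alpha=(1-\alpha)\Sigma_1+\alpha\Sigma_2$, and define

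$$K(A)=\frac n2\Big[\sum_lJ_\alpha(u_l)+\log\big(1+\alpha(1-\alpha)\delta^\top\bar\Sigma_\alpha^{-1}\delta\big)\Big].$$

Then $K([N])=N\Delta$. If $M_g$ is the second-moment matrix of $(1,x)$ in group $g$, the bracket equals $\log\det\{(1-\alpha)M_1+\alpha M_2\}-\alpha U$. This is concave in $\alpha$ and vanishes at $0$ and $1$. Thus $K$ is a nonnegative, concave, homogeneous function of $(n_1,n_2)$, and so is nondecreasing in each argument. Hence

$$\min_g(n_g/N_g)\,N\Delta\le K(A)\le N\Delta.\tag{3}$$

For $\alpha$ bounded away from $0$ and $1$, $J_\alpha(u)\asymp\min(u^2,|u|)$. With $\delta_*^2=\delta^\top(\Sigma_1+\Sigma_2)^{-1}\delta$,

$$\Delta\asymp\sum_l\min(u_l^2,|u_l|)+\log(1+\delta_*^2),\qquad D=\tfrac12\sum_lJ_{1/2}(u_l)+\tfrac14\delta_*^2.$$

So $\Delta\to\infty$ if and only if $D\to\infty$. By Cauchy–Schwarz, $\|u\|_1\le C(\Delta+\sqrt{p\Delta})$. Assumption 1 then gives

$$p\sqrt N+N\sqrt\Delta+p\|u\|_1+p^{3/2}\log^3N=o(p^2+N\Delta).\tag{4}$$

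*The bias of the log determinant.* For $n>p$, let

$$B(n)=-\frac n2\sum_{l=1}^p\log(1-l/n).$$

Expanding the logarithm shows that $B$ decreases, that $B(n)\ge p(p+1)/4$, and that $B(n)=p(p+1)/4+O(p^3/n)$ for $n\ge2p$. If $n/p\to x\ge1$, then $B(n)/p^2\to-\frac x2\int_0^1\log(1-s/x)\,ds$. This limit is strictly decreasing in $x$ and equals $1/2$ at $x=1$.

For nonrandom $A\subset I_g$ with $n>p$, we have $\mathbb E\det T_A=\det\Sigma_g\prod_{l\le p}(n-l)$. Markov's and Chebyshev's inequalities give

$$S(A)\ge B(n)-O_P(n).\tag{5}$$

Finally, let $\eta<\kappa/2$. If neither $A$ nor $A^c$ is $\eta$-mixed, each contains fewer than $\eta N$ members of some group. These two groups must differ, so

$$\hat E(A)<2\eta.\tag{6}$$

### A.2 Theorem 1

*Proof.* Write $R=R_k$, and note that $R\ge p^2/4$.

(i) Here the quantities in (4) are $o(N\Delta)$. By (5), the true partition has total score at least $p^2/2-o_P(N\Delta)$. By Lemma S.2 for $n\le8p$ and Lemma S.3(a) for $n\ge8p$, w.p.a.1 every admissible cluster satisfies

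$$S(A)\le p^2/4+R+o(N\Delta).$$

Suppose the smaller cluster has at most $\eta_0N$ members, with $\eta_0<\kappa/2$. The larger one is then $\kappa/2$-mixed. By (3) and Lemma S.3(b), the total score is at most

$$p^2/2+R-(1-\varepsilon)(1-\eta_0/\kappa)N\Delta+o(N\Delta).$$

For small fixed $\varepsilon$ and $\eta_0$, this is below the score of the true partition.

Suppose next that both clusters have more than $\eta_0N$ members and that one is $\eta$-mixed. Apply Lemma S.3(b) to that cluster and Lemma S.3(a) to the other. The total score is at most $p^2/2-\eta N\Delta/2+o(N\Delta)$, which is again too small. Since $\eta$ is arbitrary, (6) proves (i).

(ii) Now the quantities in (4) are $o(R)$. Since $R\ge N$, we have $p\ge N^{1/3}$ eventually. Take the set $A$ from Lemma S.1. Its complement belongs to the family of complements of all $(p+k)$-sets. This family has $e^{o(N)}$ members, all $\kappa/2$-mixed. By Lemma S.4(a) and (3), the maximal total score is at least

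$$p^2/2+R-N\Delta-o(R).\tag{7}$$

If both clusters have at least $Lp$ members, with $L\ge8$, Lemma S.3(a) bounds the total score by $p^2/2+Cp^2/L+o(R)$. For a large constant $L$ this is below (7). So the smaller fitted cluster $\hat A$ has size $n<Lp$.

Lemma S.3(b), with $\varepsilon$ arbitrarily small, and (3) give $S(\hat A^c)\le p^2/4-N\Delta+o_P(R)$. Combining this with (7) and Lemma S.2 yields

$$\frac{p^2}2+\frac{p^2\log(N/p)}k-o_P(R)\le S(\hat A)\le B(n)+\frac{p^2\log(N/p)}{n-p}+o_P(R).\tag{8}$$

If $n\ge(1+\gamma)p$ for a fixed $\gamma>0$, the right side is at most $(1/2-c_\gamma)p^2+o_P(R)$, which contradicts (8). If $k$ is bounded and $n-p\ge k+1$, the left side exceeds the right by $R/(k+1)-o_P(R)$, again a contradiction. ∎

### A.3 Theorem 2

*Proof.* By Theorem 1(i), it suffices to exclude partitions with $1\le m\le\eta N$ errors, for a small fixed $\eta$. Such a partition moves a set $E_g\subset I_g$ to the other cluster, for $g=1,2$, with $|E_1|+|E_2|=m$. Write $I_g^\circ=I_g\setminus E_g$ and $g'=3-g$. Its criterion minus that of the true partition is $\sum_g(X_g-O_g)$, where

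$$X_g=\ell(I_g^\circ\cup E_{g'})-\ell(I_g^\circ)-\sum_{E_{g'}}\log f_{g'}(x_i),\qquad O_g=\ell(I_g)-\ell(I_g^\circ)-\sum_{E_g}\log f_g(x_i).$$

Fix $E_1,E_2$ and put $t=3m\log(eN/m)$. Since $\sum_m\binom Nme^{-t}\to0$, events of probability $O(e^{-t})$ may be discarded.

*A predictive representation.* Give the mean and the precision matrix $\Theta$ the improper density $(\det\Theta)^{-p/2}$. The Wishart integral shows that the integrated likelihood of $A$ is $a(n)e^{\ell(A)}$, where

$$a(n)=(2\pi/n)^{p/2}(2e/n)^{np/2}\,\Gamma_p(n/2).$$

With $\psi$ the digamma function and $n\asymp N$,

$$(\log a)'(n)=-\frac p{2n}+\frac12\sum_{l=0}^{p-1}\Big\{\psi\Big(\frac{n-l}2\Big)-\log\frac n2\Big\}=O(p^2/N)=O(1).$$

Hence $X_g\le Cm+\log(q_g/\prod_{E_{g'}}f_{g'})$, where $q_g$ is the joint posterior predictive density of $(x_i)_{i\in E_{g'}}$ given the data in $I_g^\circ$.

*Accuracy of the fits.* Use coordinates in which $f_g$ is standard normal. Call $\theta=(\mu,\Sigma)$ *close* if $\|\Sigma-I\|_{\rm op}\le1/3$ and $\|\Sigma-I\|_F+|\mu|\le C_0$. For close $\theta$, Gaussian integration bounds $\int f_\theta^2/f_g$ and $\int f_g^2/f_\theta$ by a constant.

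Let $n,\bar x,T$ refer to $I_g^\circ$. The MLE is $\hat\theta=(\bar x,T/n)$. A posterior draw $\theta$ has $\Sigma=T^{1/2}V^{-1}T^{1/2}$ and $\mu\mid\Sigma\sim\mathcal N(\bar x,\Sigma/n)$, where $V$ is an independent standard Wishart matrix with $n$ degrees of freedom.

Consider the singular values of an $n\times p$ standard Gaussian matrix divided by $\sqrt n$. Their Euclidean distance from $(1,\dots,1)$ is $n^{-1/2}$-Lipschitz in the entries and has mean $O(p/\sqrt n)=O(1)$. Outside an event of probability $e^{-cN}$, this distance is bounded and all the singular values lie in $[0.99,1.01]$. Apply this to $T$ and $V$, and use Gaussian tails for the means. For large $C_0$, both $\hat\theta$ and $\theta$ are close outside an event of unconditional probability $e^{-cN}$. For small $\eta$, $e^{-cN}\le e^{-t}$.

*Bounding the four terms.* Evaluating the likelihood of $I_g$ at $\hat\theta$ gives $O_g\ge\sum_{E_g}\log(f_{\hat\theta}/f_g)(x_i)$. The observations in $E_g$ are independent of $\hat\theta$, so Markov's inequality gives $O_g\ge-Cm-t$. It also gives $X_g\le Cm+t$ for both $g$.

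Now choose $g$ with $|E_{g'}|\ge m/2$, and let $F$ be the event $\prod_{E_{g'}}f_{g'}\ge\prod_{E_{g'}}f_g$. Then $\mathbb P(F^c)\le e^{-mD/2}\le e^{-t}$. If these observations were drawn from $f_g$, the event $F$ would have probability at most $e^{-mD/2}$. By Cauchy–Schwarz, its probability under any close $\theta$ is at most $e^{Cm-mD/4}$. Therefore

$$\mathbb E\Big[\mathbf 1_F\,q_g\Big/\prod_{E_{g'}}f_{g'}\Big]\le e^{-cN}+e^{Cm-mD/4},$$

and Markov's inequality gives $X_g\le Cm+t-\min(cN,mD/4)$. Altogether,

$$\sum_g(X_g-O_g)\le Cm+4t-\min(cN,mD/4).$$

This is negative for all $1\le m\le\eta N$, because $\eta$ is small and $D/\log N\to\infty$. ∎

### A.4 Corollaries 1 and 2

*Proof of Corollary 1.* We have

$$\frac{N\Delta}{R_1}=(1+o(1))\,\frac N{2p^2}\cdot\frac{\log p}{\log(N/p)}.$$

Pass to a subsequence along which $\log p/\log N$ converges. If the limit is $1/2$, the last factor tends to one. Otherwise $N/p^2$ is polynomially large or small, while the last factor lies between $1/\log N$ and $\log N$. Apply Theorems 1 and 2. ∎

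*Proof of Corollary 2.* Let $A$ be the cluster of size $n=p+1$. Each member of $A^c$ has strictly higher fitted density in its own cluster. Otherwise, moving it and refitting would increase the criterion.

Each member of $A$ has squared Mahalanobis distance exactly $p$ from its own cluster. It therefore suffices to show that

$$\log\det\{T_{A^c}/(N-n)\}-\log\det(T_A/n)>p.$$

By (1) and (2), half the left side equals $S(A)/n-S(A^c)/(N-n)+O(p+\|u\|_1)$. By (8), the first term is at least $(1-o_P(1))p\log(N/p)$. Also $S(A^c)\le R_1$ and $\|u\|_1\le C(p+R_1/N)$ w.p.a.1. These reduce the total by only $o(p\log(N/p))$. ∎

### A.5 Theorem 3

*Proof.* (i) Put $\eta=\kappa^2/4$ and $r=\lfloor\eta N/20\rfloor$. Fix $r$ disjoint pairs $(i_j,i_j')$ in $I_1$. For each integer $n\in[\kappa N/2,(1-\kappa/2)N]$, fix a set of size $n$ that has $\lfloor\pi_1n\rfloor$ members in $I_1$ and contains exactly one member of each pair.

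Swapping within pairs produces sets $A_{n,\sigma}$ indexed by $\sigma\in\{\pm1\}^r$. These sets and their complements are $\eta$-mixed, and there are at most $e^{\eta N/10}$ of them. So Lemma S.4(b) applies to all of them.

With $Q$ as in that lemma, let $q_n(\sigma)=Q(A_{n,\sigma})+Q(A_{n,\sigma}^c)$, and let $\bar q_n$ be its average over $\sigma$. Put

$$\zeta_j=y_{i_j}y_{i_j}^\top-y_{i_j'}y_{i_j'}^\top,\qquad Z_j=\sum_{l\le j}\sigma_l\zeta_l.$$

The matrix sums defining the two values of $Q$ have the form $V+Z_r/2$ and $V'-Z_r/2$, with $V,V'$ free of $\sigma$. Averaging $\sigma$ with $-\sigma$ removes the cross terms. Since $1/n+1/(N-n)\ge4/N$,

$$\max_\sigma q_n(\sigma)\ge\bar q_n+\frac1{4N}\max_\sigma\Big(\|Z_r\|_F^2-\sum_j\|\zeta_j\|_F^2\Big).\tag{9}$$

Choose $\sigma_j$ successively so that $\sigma_j\langle\zeta_j,Z_{j-1}\rangle\ge0$. The bracket in (9) then equals $2\sum_j|\langle\zeta_j,Z_{j-1}\rangle|$, and $\|Z_j\|_F^2\ge\sum_{l\le j}\|\zeta_l\|_F^2$. Each $\|\zeta_l\|_F^2$ exceeds $p^2$ with probability tending to one. So w.p.a.1, $\|Z_j\|_F\ge cp\sqrt N$ for all $j\ge r/2$.

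Given the earlier pairs, $\langle\zeta_j,Z_{j-1}\rangle$ is a centered Gaussian quadratic form with variance $4\|Z_{j-1}\|_F^2$. By the Paley–Zygmund inequality, its absolute value is at least $\|Z_{j-1}\|_F$ with conditional probability at least $c$. By Azuma's inequality, this happens for a fixed fraction of the indices $j>r/2$. Thus the last term of (9) is at least $cp\sqrt N$ w.p.a.1, on an event that does not depend on $n$.

The variable $\bar q_n$ is a Gaussian polynomial of degree four, with mean $p(p+1)/2$ and standard deviation $O(p)$. By hypercontractivity its fourth central moment is $O(p^4)$. A union bound gives $|\bar q_n-p(p+1)/2|\le pN^{1/3}$ for all $n$, w.p.a.1.

By hypothesis, $p^{3/2}+N\Delta=o(p\sqrt N)$. Lemma S.4(b) and (3) now show that, for every $n$ in the range, some partition with $|A|=n$ has total score at least

$$B(n)+B(N-n)+cp\sqrt N.$$

The sets with $\hat E(A)\le\gamma$ number at most $e^t$, where $t=2\gamma\log(e/\gamma)N$. For $\gamma<\kappa/2$ their sizes lie in the same range. By Lemma S.3(a), each has total score at most

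$$B(n)+B(N-n)+Cp\sqrt t+o(p\sqrt N).$$

For small $\gamma=c_\kappa$, each is therefore strictly beaten by a partition with the same $|A|$. No function $\omega$ changes that comparison.

(ii) Here $p^3/N\le p\sqrt N=o(N\Delta)$, and

$$p\|u\|_1\le Cp\Delta+C\sqrt{(p^3/N)\,N\Delta}=o(N\Delta).$$

The true partition is admissible and has total score at least $p(p+1)/2-O_P(N)$. By Lemma S.3 and (3), an admissible partition with an $\eta$-mixed cluster has total score at most $p(p+1)/2-\eta N\Delta/2+o(N\Delta)$. Conclude by (6). ∎

### A.6 Lemma S.1

*Let Assumption 1 hold, with $p\ge N^{1/3}$ and $1\le k=o(p)$. W.p.a.1, some $A\subset I_1$ of size $n=p+k$ has $S(A)\ge p^2/4+R_k-o(R_k)$.*

*Proof.* If $k>\log^2(N/p)$, then $R_k\sim p^2/4$, and any fixed set works by (5). So assume $k\le\log^2(N/p)$.

Let $\mathcal X$ denote the first $p-1$ coordinates of $(y_i)_{i\in I_1}$, and let $w$ be the vector of last coordinates. Let the $k$ columns of $V_A$ be an orthonormal basis for the vectors supported on $A$ that are orthogonal to the constant and to the columns of $\mathcal X$. Then

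$$\det T_A=\det T_A'\cdot|V_A^\top w|^2,$$

where $T_A'$ is the scatter matrix of the first $p-1$ coordinates.

Choose $\rho$ so that $q:=\mathbb P(\chi_k^2\le\rho^2)=e^n/\binom{N_1}n$. The bound $\mathbb P(\chi^2_k\le s)\ge e^{-s/2}\{s/(k+2)\}^{k/2}$ shows that $\rho\to0$ and

$$-\tfrac n2\log\rho^2\ge(1-o(1))\,p^2\log(N/p)/k-o(p^2).\tag{10}$$

Call $A$ *flat* if $|V_A^\top w|\le\rho$. Given $\mathcal X$, this has probability exactly $q$. The number $F$ of flat sets therefore has mean $e^n$.

*Second moment.* Take two sets $A,A'$ and let $s=|A'\setminus A|$. Pairs with $s\le k+2$ contribute at most $(k+3)N^{2k+4}e^{-n}=o(1)$ to $\mathbb EF^2/(\mathbb EF)^2$.

Suppose $s\ge k+3$. Given $\mathcal X$ and $(w_i)_{i\in A}$, the vector $V_{A'}^\top w$ is Gaussian with covariance at least $G=V_{A'}^\top\Pi V_{A'}$. Here $\Pi$ projects onto the mean-zero vectors supported on $A'\setminus A$. Bounding the Gaussian density by its maximum gives

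$$\mathbb P(A\text{ and }A'\text{ flat})\le q^2e^{\rho^2/2}\,\mathbb E(\det G)^{-1/2}.$$

The span of $V_{A'}$ is a uniformly distributed $k$-plane in a space of dimension $n-1$, and $\Pi$ has rank $s-1$. So $\det G$ has Wilks' distribution: it is a product of independent $\mathrm{Beta}((s-1-i)/2,(n-s)/2)$ variables for $0\le i<k$, and equals one if $s=n$. Therefore

$$\mathbb E(\det G)^{-1/2}\le\prod_{i<k}\Big(\frac{n-3-i}{s-3-i}\Big)^{1/2}\le\Big(\frac{n-k-2}{s-k-2}\Big)^{k/2}.$$

For a uniformly chosen pair, the overlap $j=n-s$ is hypergeometric. When $j\le n/2$, the last bound is at most $e^{2kj/n}$. Comparison with the binomial (Hoeffding, 1963) gives $\mathbb Ee^{2kj/n}\le e^{4kn/N_1}\to1$. The event $j>n/2$ has probability at most $2^n(n/N_1)^{n/2}\le e^{-n}$, and on it the bound is at most $n^{k/2}=e^{o(n)}$. Hence $F/\mathbb EF\to1$ in probability.

*The other coordinates.* Flatness of a given set is independent of $\mathcal X$. So the expected number of flat sets with $\det T_A'>N\,\mathbb E\det T_A'$ is at most $\mathbb EF/N$. Since $\mathbb E\det T_A'=\prod_{l<p}(n-l)$, w.p.a.1 some flat set has

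$$\det(T_A/n)\le Ne^{-2B(n)/n}\rho^2.$$

Insert this in (2), and use (1), (10) and $B(n)\sim p^2/2$. ∎

### A.7 Lemma S.2

*Let Assumption 1 hold and fix $L>1$. W.p.a.1, uniformly over all $A$ with $p<n\le Lp$,*

$$S(A)\le B(n)+(1+o(1))\frac{p^2\log(N/p)}{n-p}+o(p^2+N\Delta).$$

*Proof.* The determinant of $T_A$ is the product over $l$ of the residual sum of squares from regressing coordinate $l$ on a constant and the earlier coordinates. The coordinates are independent, and coordinate $l$ has variance at least $e^{-|u_l|}$. A noncentral chi-square variable stochastically dominates the central one. So, given the earlier coordinates, the $l$th factor stochastically dominates $e^{-|u_l|}\chi^2_{n-l}$.

From $\psi(x)\ge\log x-1/x$, for $0<2h<\nu$,

$$\log\mathbb E(\chi_\nu^2/\nu)^{-h}=\int_0^h\Big\{\log\frac\nu2-\psi\Big(\frac\nu2-s\Big)\Big\}ds\le\frac{2h^2}\nu+\log\frac\nu{\nu-2h}.$$

Let $j=\min(n-p,\lceil\log^2N\rceil)$ and $2h=j-1/\log N$. The sum of these bounds over $n-p\le\nu<n$ is at most $Cj^2\log N$. Apply Markov's inequality at probability level $N^{-2}/\binom Nn$, and take a union bound. W.p.a.1, for all $A$,

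$$-\frac n2\log\det\frac{T_A}n\le B(n)+\frac n2\|u\|_1+\frac n{2h}\Big\{\log\binom Nn+Cj^2\log N\Big\}.$$

If $j<n-p$, the term containing $\log\binom Nn$ is $o(p^2)$. If $j=n-p$, it is at most $(1+o(1))p^2\log(N/p)/j+o(p^2+N)$. The other error terms, including those in (2), are $o(p^2+N\Delta)$ by (1) and (4). ∎

### A.8 Lemma S.3

*Let Assumption 1 hold.*

*(a) Let $\mathcal F$ be a nonrandom family of at most $e^t$ sets, each of size at least $8p$, where $t\le N$ and $t\to\infty$. W.p.a.1, every $A\in\mathcal F$ satisfies*

$$S(A)\le B(n)+C(p\sqrt t+N+\Delta).$$

*(b) Fix $\eta,\varepsilon\in(0,1)$. W.p.a.1, every $\eta$-mixed $A$ satisfies*

$$S(A)\le B(n)-(1-\varepsilon)K(A)+C(p\sqrt N+N+p\|u\|_1).$$

*Proof.* Let $W_g$ be the scatter matrix of $A\cap I_g$. It is Wishart with scale $\Sigma_g$ and $\nu_g=(n_g-1)_+$ degrees of freedom. Put $W=W_1+W_2$, $\nu=\nu_1+\nu_2\in\{n-2,n-1\}$ and $\alpha'=\nu_2/\nu$. Define

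$$S'=-\frac n2\log\det\frac Wn+\frac{n\alpha'U}2+\frac12\Big(\sum_g\operatorname{tr}\Sigma_g^{-1}W_g-np\Big).$$

We have $T_A=W+(n_1n_2/n)\hat\delta\hat\delta^\top$, where $\hat\delta$ is the difference of the two subsample means; this term is absent if $n_1n_2=0$. Also $|n\alpha'-n_2|\le1$. By (1), the subsample means contribute at most $8N$ to $\sum_A|y_i|^2$. Thus, for all $A$,

$$S(A)\le S'-\frac n2\log\Big(1+\frac{n_1n_2}n\hat\delta^\top W^{-1}\hat\delta\Big)+C(N+\|u\|_1).\tag{11}$$

*Reduction to a Wishart moment.* Let $0<\tau\le1/2$ and $h=\tau n/2$. Let $W_0$ be a standard Wishart matrix with $\nu$ degrees of freedom. The trace factor in $e^{\tau S'}$ only rescales the underlying Gaussian variables, and $\det W$ is homogeneous in them. Hence

$$\mathbb Ee^{\tau S'}=e^{\varphi(\tau)}\mathcal A,\qquad \mathcal A=e^{h\alpha'U}\,\frac{\mathbb E(\det W)^{-h}}{\mathbb E(\det W_0)^{-h}},$$

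where, with $d_l=\nu-l+1$,

$$\varphi(\tau)=-hp+hp\log\frac n2+\Big(hp-\frac{\nu p}2\Big)\log(1-\tau)+\sum_{l=1}^p\log\frac{\Gamma(d_l/2-h)}{\Gamma(d_l/2)}.$$

Since $n\ge8p$, we have $d_l-\tau n\ge n/4$. The estimates $\psi(x)=\log x+O(1/x)$ and $\psi'(x)\le1/x+1/x^2$ give $\varphi'(0)=B(n)+O(p)$ and

$$\varphi''(\tau)\le\frac n2\sum_l\Big(\frac n{d_l-\tau n}-\frac1{1-\tau}\Big)+Cp\le Cp^2.$$

So, with probability at least $1-e^{-2t}$,

$$S'\le B(n)+Cp+C\tau p^2+(2t+\log\mathcal A)/\tau.\tag{12}$$

(a) Choose $2h=\lfloor n\min(1/2,\sqrt t/p)\rfloor$. Because $2h$ is an integer, $(\det W)^{-h}$ is a constant multiple of $\int e^{-\operatorname{tr}(Z^\top WZ)/2}\,dZ$, taken over $p\times2h$ matrices. Take expectations and apply Hölder's inequality:

$$\int\prod_g\det(I+Z^\top\Sigma_gZ)^{-\nu_g/2}\,dZ\le\prod_g\Big\{\int\det(I+Z^\top\Sigma_gZ)^{-\nu/2}\,dZ\Big\}^{\nu_g/\nu}.$$

A change of variables extracts $(\det\Sigma_g)^{-h}$ from the $g$th integral. Hence $\mathcal A\le1$. Now (11), (12) and a union bound prove (a).

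(b) Take $t=N$ and $\tau=\min(\tau_0,\sqrt N/p)$, where $\tau_0$ is a small constant. Write $W=X^\top X$, where $X$ has $\nu_g$ independent rows with law $\mathcal N(0,\Sigma_g)$ for each $g$. Then $\det W$ is the product of the squared distances of each column from the span of the earlier ones.

Given the earlier columns, the $l$th factor is a Gaussian quadratic form of rank $d_l$. By eigenvalue interlacing, its coefficients dominate the $d_l$ smallest variances in column $l$. It therefore stochastically dominates

$$\chi^2_{d_l}\,(1-\beta_l+\beta_le^{u_l}),\qquad \beta_l\sim\mathrm{Beta}\big(\alpha_ld_l/2,\,(1-\alpha_l)d_l/2\big),$$

where the two factors are independent and $|\alpha_l-\alpha|\le Cp/N$. Consequently

$$\mathcal A\le\prod_le^{h\alpha'u_l}\,\mathbb E(1-\beta_l+\beta_le^{u_l})^{-h}.$$

Fix $l$. Write $a=\alpha_l$, $b=d_l/2$ and $v=ae^{u_l}/(1-a+ae^{u_l})$. By the weighted AM–GM inequality,

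$$\frac{1-\beta_l+\beta_le^{u_l}}{1-a+ae^{u_l}}\ge\Big(\frac{\beta_l}a\Big)^v\Big(\frac{1-\beta_l}{1-a}\Big)^{1-v}.$$

The logarithm of the $(-h)$th moment of the right side is

$$G(v)=hv\log a+h(1-v)\log(1-a)+\log\frac{\Gamma(ab-hv)\,\Gamma((1-a)b-h(1-v))\,\Gamma(b)}{\Gamma(ab)\,\Gamma((1-a)b)\,\Gamma(b-h)}.$$

For small $\tau_0$, all the arguments are of order $N$. The digamma estimates give $|G(a)|+|G'(a)|\le Ch/N$, and $G''\le Ch^2/N$ on $[0,1]$. Moreover $(v-a)^2\le C\min(u_l^2,1)\le CJ_a(u_l)$. Thus

$$G(v)\le Ch/N+C\tau_0hJ_a(u_l).$$

Since $J$ is concave and nonnegative in its index, $J_{\alpha_l}\ge(1-Cp/N)J_\alpha$. Summing over $l$ and taking $\tau_0$ small gives

$$\tau^{-1}\log\mathcal A\le-(1-\varepsilon)\frac n2\sum_lJ_\alpha(u_l)+Cp\|u\|_1+Cp.$$

It remains to treat the means, and we may assume $\delta\ne0$. Put $z=(\Sigma_1+\Sigma_2)^{-1}\delta/\delta_*$. W.p.a.1,

$$\sum_g\sum_{i\in I_g}\{z^\top(x_i-\mu_g)\}^2\le2N.$$

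On this event, every $\eta$-mixed set has $z^\top Wz\le2N$ and $|z^\top\hat\delta|\ge\delta_*-C$. By Cauchy–Schwarz, the logarithm in (11) is at least $\log(1+\delta_*^2)-C$. This matches the mean term of $K(A)$ up to $O(N)$. Combine (11) and (12), and take a union bound over at most $2^N$ sets. ∎

### A.9 Lemma S.4

Define

$$Q(A)=\frac1{4n}\Big\|\sum_{i\in A}(y_iy_i^\top-I)\Big\|_F^2.$$

Expanding the square gives $\mathbb EQ(A)=p(p+1)/4$ and $\operatorname{Var}Q(A)\le C(p^2+p^3/n)$.

*Let Assumption 1 hold and fix $\eta>0$. Let $\mathcal F$ be a nonrandom family of at most $e^{\eta N/10}$ sets, all $\eta$-mixed. W.p.a.1, every $A\in\mathcal F$ satisfies*

*(a) $S(A)\ge B(n)-K(A)-C(p\sqrt N+N\sqrt\Delta)$;*

*(b) $S(A)\ge B(n)-K(A)+Q(A)-\mathbb EQ(A)-C(p^{3/2}+N\sqrt\Delta)$.*

*Proof.* Fix $A$ and rescale the coordinates so that $\bar\Sigma_\alpha=I$. This leaves the $y_i$ unchanged. Then $\Sigma_g=\Lambda_g^2$, where $\Lambda_g$ is diagonal, $\|\Lambda_g\|_{\rm op}\le C$ and $\|\Lambda_g-I\|_F^2\le C\Delta$.

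Let $Y$ have rows $y_i^\top$ for $i\in A$, with group blocks $Y_1,Y_2$. Let $X$ have blocks $Y_g\Lambda_g$. Put $\Gamma=X^\top X/n$, $\Gamma_0=Y^\top Y/n$ and

$$S^\circ=-\tfrac n2\log\det\Gamma+\tfrac12(\|Y\|_F^2-np).$$

*A typical value.* By the Cauchy–Binet formula,

$$\mathbb E\det(X^\top X)=n(n-1)\cdots(n-p+1)\;\mathbb E\prod_l(\Sigma_{g_l})_{ll},$$

where $g_1,\dots,g_p$ are the group labels of $p$ draws from $A$ without replacement. Their law has density at most

$$\frac{\max_j\mathbb P\{\mathrm{Bin}(n-p,\alpha)=j\}}{\mathbb P\{\mathrm{Bin}(n,\alpha)=n\alpha\}}\le C$$

with respect to independent draws. Under independent draws the product has mean $\det\bar\Sigma_\alpha=1$. Hence $\mathbb E\det\Gamma\le Ce^{-2B(n)/n}$.

Let $\mathcal H$ be the set of matrices $Y$ for which

- $S^\circ\ge B(n)-CN$ and $|Q-\mathbb EQ|\le CN$;
- the singular values of $Y,Y_1,Y_2$ are within $2\sqrt p$ of $\sqrt n,\sqrt{n_1},\sqrt{n_2}$, respectively.

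For large $C$, $\mathbb P(\mathcal H)\ge1/2$. By Gaussian isoperimetry, $Y$ lies within Frobenius distance $\frac12\sqrt{\eta N}$ of $\mathcal H$, except with probability $e^{-\eta N/8}$. So this holds w.p.a.1 for all $A\in\mathcal F$.

*Variation near $\mathcal H$.* Throughout this neighborhood, the singular values of $Y_g/\sqrt{n_g}$ lie in $[1/3,2]$. Hence the spectra of $\Gamma$ and $\Gamma_0$ lie in $[1/9,4]$, and $\|\Gamma-\Gamma_0\|_F\le C\sqrt\Delta$. Comparing with a nearby point of $\mathcal H$ shows that $\Gamma_0-I$ is the sum of a matrix of operator norm $O(\sqrt{p/N})$ and a matrix of Frobenius norm $O(1)$. Thus

$$\|\Gamma_0-I\|_F\le C(p/\sqrt N+1),\qquad \|(\Gamma_0-I)^2\|_F\le C(p^{3/2}/N+1).$$

The gradients with respect to $Y_g$ are

$$\nabla S^\circ=Y_g(I-\Lambda_g\Gamma^{-1}\Lambda_g),\qquad \nabla Q=Y_g(\Gamma_0-I).$$

We have $\|\Lambda_g\Gamma^{-1}\Lambda_g-\Gamma_0^{-1}\|_F\le C\sqrt\Delta$ and $2I-\Gamma_0-\Gamma_0^{-1}=-\Gamma_0^{-1}(\Gamma_0-I)^2$. Therefore

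$$\|\nabla S^\circ\|_F\le C(p+\sqrt{N\Delta}),\qquad \|\nabla(S^\circ-Q)\|_F\le C(p^{3/2}/\sqrt N+\sqrt{N\Delta}).$$

The segment from a nearest point of $\mathcal H$ to $Y$ stays in the neighborhood and has length $O(\sqrt N)$. Integrating along it proves (a) and (b) with $S^\circ$ in place of $S(A)+K(A)$.

*The means.* We have $T_A\preceq(X+P)^\top(X+P)$, where $P$ has rows $\delta^\top$ on $A\cap I_2$ and zero rows elsewhere. Since $P$ has rank at most one, interlacing of singular values gives

$$\det T_A\le\det(X^\top X)\,\frac{s_{\max}(X+P)^2}{s_{\min}(X)^2}\le C(1+|\delta|^2)\det(X^\top X).$$

In the present coordinates, $\sum_gn_g\log\det\Sigma_g=-n\sum_lJ_\alpha(u_l)$. It follows that $S(A)\ge S^\circ-K(A)-CN$, which completes the proof. ∎
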